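# Near-Optimal Bounds for Estimating Entropy with Joint CDF Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be the unknown joint distribution of $d$ variables taking $m$ values each, so that its domain has $n=m^d$ points. We may draw samples from $p$ and evaluate its joint cumulative distribution function. For every fixed $d$ and every real $\alpha\ge0$, we determine, up to logarithmic factors, how many queries are needed to estimate the Rényi entropy $H_\alpha(p)$ to within an additive constant. For $\alpha<1$ the answer is $\widetilde\Theta(n^{\kappa})$, where
$$\kappa=\frac1d\,\max_{j\in\{1,\dots,d\}}\left(\frac1j+\frac1{(1-\alpha)(d+1-j)}\right)^{-1}.$$
In particular, approximating the support size takes $\widetilde\Theta(n^{1/3})$ queries in dimensions two and three, improving on the known $\widetilde O(\sqrt n)$, and the exponent tends to $1/4$ as $d$ grows. The algorithm rests on the Loomis–Whitney inequality, and the lower bound on a pair of Reed–Solomon codes. For $\alpha>1$ we show that $\widetilde\Omega(n^{1-1/\alpha})$ queries remain necessary in every dimension. Additional dimensions therefore give a polynomial saving exactly when $\alpha<1$.

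## 1 Introduction

Distributions on large domains are often joint distributions of a few variables. A table with $d$ attributes, each taking values in $[m]:=\{0,\dots,m-1\}$, defines a distribution $p$ on a grid of $n=m^d$ points. Standard measures of how spread out $p$ is are the *Rényi entropies*
$$H_\alpha(p)=\frac1{1-\alpha}\log\mathcal M_\alpha(p),\qquad \mathcal M_\alpha(p)=\sum_{x:\,p[x]>0}p[x]^\alpha ,$$
where logarithms are binary. Order $0$ gives the logarithm of the support size, and the limit at order $1$ is the Shannon entropy. We consider the task of estimating $H_\alpha(p)$ to within $\pm\Delta$ with probability at least $2/3$.

With independent samples (SAMP queries) alone, this task is costly. For $0<\alpha<1$ it needs about $n^{1/\alpha}$ samples, more than the size of the domain [AOST15]. Canonne and Rubinfeld [CR14] studied models in which one may also ask for the probability of a point (a PMF query) or of an initial segment of a linearly ordered domain (a CDF query). Caferov, Kaya, O'Donnell and Say [CKOS15] showed that, at constant accuracy, the SAMP+PMF complexity is $\Theta(\log^2n)$ for $\alpha=1$ and $\Theta(n^{1-1/\alpha})$ for $\alpha>1$. They also observed that their lower bounds survive CDF queries. Their hard distributions consist of consecutive blocks of equal mass, and an initial segment cuts at most one block.

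That observation relies on the domain being a line. Yet one motivation given in [CKOS15] is the entropy of a joint distribution, whose cumulative distribution function has several arguments. We therefore study the *joint CDF query*, which on input $x\in[m]^d$ returns the exact value of
$$\sum_{y_1\le x_1,\ \dots,\ y_d\le x_d}p[y].$$
By inclusion–exclusion, $2^d$ such queries give the mass of any axis-parallel box. This is the access offered by a database that supports range counts. It simulates, with constant overhead, both PMF queries and ordinary CDF queries for the lexicographic order. Since a single box can cut many blocks at once, it might be much stronger than either. We ask whether it makes entropy easier to estimate, and how the answer depends on $d$.

Throughout, $d$ and $\alpha$ are fixed, and implied constants may depend on them. A tilde hides factors polynomial in $\log n$. "CDF" means the joint CDF.

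### 1.1 Main Results, and Their Relation to Earlier Work

For $0\le\alpha<1$, put
$$\kappa_d(\alpha)=\frac1d\,\max_{j\in\{1,\dots,d\}}\left(\frac1j+\frac1{(1-\alpha)(d+1-j)}\right)^{-1}.$$

**First main theorem.** *Fix $d\ge1$, $0\le\alpha<1$ and $\Delta>0$. The SAMP+CDF query complexity of estimating $H_\alpha(p)$ to within $\pm\Delta$, for $p$ on $[m]^d$, is $\widetilde\Theta(n^{\kappa_d(\alpha)})$.*

Here are some values of the exponent.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha=0$ | 1/2 | 1/3 | 1/3 | 3/10 | 3/10 | 2/7 | 1/4 |
| $\alpha=1/2$ | 1/3 | 1/4 | 2/9 | 3/14 | 1/5 | 1/5 | $3-2\sqrt2$ |

Our interest is in $d\ge2$, with $d=1$ serving as the baseline. In the plane, $\kappa_2(\alpha)=\frac{1-\alpha}{3-2\alpha}$. For every $d\ge2$,
$$\frac{1-\alpha}{(1+\sqrt{1-\alpha})^2}\le\kappa_d(\alpha)<\kappa_1(\alpha),$$
and the left side is the limit as $d\to\infty$. So joint CDF queries are polynomially more useful than ordinary ones, but the exponent stays bounded away from zero.

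We also obtain the dependence on $\Delta$ for coarse estimates. Write $\beta=1-\alpha$ and
$$Q=\max_{j\in\{1,\dots,d\}}Q_j,\qquad Q_j=\left(\frac{m^{d+1-j}}{4^\Delta}\right)^{\frac{j\beta}{j+(d+1-j)\beta}}.\tag{1}$$
Theorems 3 and 7 show that the complexity is $\widetilde\Theta(Q)$ throughout the range $1/\log n\le\Delta<\frac12\log n$. For larger $\Delta$ no queries are needed. For constant $\Delta$ we have $Q=\Theta(n^{\kappa_d(\alpha)})$, which gives the first main theorem.

The closest earlier results concern $\alpha=0$. Stockmeyer [Sto85] found a square-root law for estimating the size of a tree. Ron and Tsur [RT16] studied estimating the size of a hidden set by asking whether it meets a given interval or sub-grid. Combining enumeration with random probing, as in these works, gives $\widetilde O(\sqrt n)$ queries. This is the best earlier bound in terms of $n$ that we know of, in any dimension. Our algorithm for $\alpha=0$ needs only such emptiness queries, and so it settles the exponent for them too (Corollary 13).

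Driemel, Monemizadeh, Oh, Staals and Woodruff [DMO+25] considered the nonempty grid cells of a set of $N$ points. They showed that sampling such a cell almost uniformly takes $\widetilde\Theta(\sqrt N)$ range counting queries. Our bounds depend only on the number of cells, however large $N$ is.

Our lower bound hides one exceptional block among many of equal mass, as in [CR14, CKOS15]. Its nearest multidimensional relative is the lower bound of Krivošija, Monemizadeh, Munteanu and Psarros [KMMP26] for Euclidean minimum spanning trees. They use gadgets with equal one-dimensional marginals, placed so that a box cuts few of them in two directions. That is the principle behind the case $j=2$ of our construction. The optimal exponents require matching marginals of higher order.

For orders above one, the dimension has no effect on the exponent.

**Second main theorem.** *Fix $d\ge2$, $\alpha>1$ and $\Delta>0$. The SAMP+CDF query complexity of estimating $H_\alpha(p)$ to within $\pm\Delta$, for $p$ on $[m]^d$, is $\widetilde\Theta(n^{1-1/\alpha})$.*

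The upper bound here comes from the SAMP+PMF estimator of [CKOS15]. The new part is the lower bound, Theorem 16.

*Remark 1.* At order one and constant accuracy, the complexity is $\Theta(\log^2n)$ for every fixed $d$. The upper bound is in [CR14]. For the lower bound, place the hard distributions of [CKOS15] on a coordinate axis and note that $\log m=\Theta(\log n)$.

*Remark 2.* Lemma 11 of [CKOS15] asserts that $O(n^\epsilon)$ SAMP+PMF queries suffice when $\alpha<1$, and that paper asks whether this is optimal. The assertion is incompatible with Theorem 3 below. Its proof bounds the additive error in $\mathcal M_\alpha$ by $(2^\Delta+1)\mathcal M_\alpha$, which allows an arbitrarily severe underestimate. We do not use that lemma.

## 2 Lower Bound for Orders Below One

In Sections 2–4 we assume $0\le\alpha<1$ and $0<\Delta<\frac12\log n$. Then $Q\ge Q_1>1$. Put $A=4^{\beta\Delta}$, so that estimating $H_\alpha$ to within $\pm\Delta$ means estimating $\mathcal M_\alpha$ to within a factor $\sqrt A$. With $g_j=Q_j^{1/j}$ and $k_j=m/g_j$, definition (1) becomes
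$$Q_j=g_j^{\,j}=k_j^{(d+1-j)\beta}/A.\tag{2}$$

**Theorem 3.** *Estimating $H_\alpha(p)$ to within $\pm\Delta$ requires $\Omega(Q)$ SAMP+CDF queries.*

Both of our lower bounds use the following standard argument.

**Lemma 4.** *Let $p_*$ be a fixed distribution and $p'$ a random one. Suppose that their entropies (of a given order) always differ by more than $2\Delta$, and that their total variation distance is always at most $\lambda$. Suppose also that, for each fixed $x$, their CDFs differ at $x$ with probability at most $\lambda$. Then estimating the entropy to within $\pm\Delta$ requires at least $1/(6\lambda)$ queries.*

*Proof.* Run a $q$-query algorithm on $p_*$, independently of $p'$. Run it also on $p'$ with the same internal randomness, coupling the samples so that corresponding ones differ with probability at most $\lambda$. By independence, each CDF query of the first run has a different answer under $p'$ with probability at most $\lambda$. Hence the runs differ with probability at most $2q\lambda$. With probability at least $1/3$ both runs are correct, and then their outputs differ. □

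*Proof (of Theorem 3).* Choose $j$ with $Q=Q_j$. At least one query is needed, since a point mass and the uniform distribution have entropies $0$ and $\log n$. We may therefore assume $g_j\ge4d^2$, as otherwise $Q=O(1)$. By (2), $k_j\ge1$. Bertrand's postulate provides primes
$$g\in\left[\frac{g_j}{4d},\frac{g_j}{2d}\right],\qquad k\in[dk_j,\,2dk_j].$$
Then $g,k\ge d$ and $gk\le m$, and $M:=g^j=\Omega(Q)$.

For a prime $q\ge d$ and $0\le r\le d$, consider the Reed–Solomon code
$$C(q,r)=\{(P(0),\dots,P(d-1)) : P\in\mathbb F_q[X],\ \deg P<r\}\subseteq[q]^d,$$
where $C(q,0)$ contains only the zero vector. By interpolation, its projection to any $r$ coordinates is a bijection onto $[q]^r$.

We use one code to position the blocks and another to fill them. For each $a\in C(g,j)$, give mass $1/M$ to the block $B_a=ka+[k]^d$. These blocks are disjoint subsets of $[m]^d$. Call $B_a$ *dense* if its mass is spread uniformly over $B_a$, and *sparse* if it is spread uniformly over $ka+C(k,j-1)$. In $p_*$, all blocks are sparse. In $p_a$, the block $B_a$ is dense and the others are sparse.

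**Proposition 5.** *$H_\alpha(p_a)-H_\alpha(p_*)>2\Delta$ for every $a\in C(g,j)$.*

*Proof.* The distribution $p_*$ is uniform on $Mk^{j-1}$ points, so $\mathcal M_\alpha(p_*)=(Mk^{j-1})^\beta$. The dense block alone contributes $k^{d\beta}M^{-\alpha}$ to $\mathcal M_\alpha(p_a)$. Thus
$$\frac{\mathcal M_\alpha(p_a)}{\mathcal M_\alpha(p_*)}\ge\frac{k^{(d+1-j)\beta}}{g^j}>\frac{k_j^{(d+1-j)\beta}}{g_j^{\,j}}=A.$$
Take logarithms and divide by $\beta$. □

**Proposition 6.** *For each $x$, there are at most $\binom dj$ codewords $a$ for which the CDFs of $p_a$ and $p_*$ differ at $x$.*

*Proof.* Write $x=kc+t$, with $c$ an integer vector and $t\in[k]^d$. A point $ka+y$ of $B_a$ is counted by the query exactly when, for every $i$, either $a_i<c_i$, or $a_i=c_i$ and $y_i\le t_i$. This condition involves $y$ only through the coordinates in $I=\{i:a_i=c_i\}$.

If $|I|\le j-1$, those coordinates are jointly uniform in both a sparse and a dense block, so the two CDFs agree at $x$. Otherwise $a$ agrees with $c$ on some set of $j$ coordinates, and each such set determines at most one codeword of $C(g,j)$. □

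The total variation distance between $p_a$ and $p_*$ is at most $1/M$. Lemma 4, with a uniformly random $a$ and $\lambda=\binom dj/M$, completes the proof. □

## 3 Estimating Support Size

**Theorem 7.** *There is a constant $c$ such that $H_\alpha(p)$ can be estimated to within $\pm\Delta$ using*
$$O\!\left(Q\cdot\left(\frac{\log n}{\min(1,\Delta)}\right)^{c}\right)$$
*CDF queries. For $\alpha=0$, the algorithm only asks whether boxes have positive mass.*

This section proves three lemmas valid for all $\alpha\in[0,1)$ and then treats $\alpha=0$. The remaining orders are treated in Section 4.

Write $Z=\mathcal M_\alpha(p)$, so that $1\le Z\le n$. A *guess estimator* is a procedure with inputs $z\in[1,n]$ and $\xi\in(0,1/8]$ that has the following two properties whenever $z\ge Z$:

- With probability at least $1-\xi$, its output is within $\xi z$ of $Z$.
- Its expected number of queries is at most $KQ(1+AZ/z)$, for a known $K$ polynomial in $(\log n)/\xi$.

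**Lemma 8.** *If a guess estimator exists, then the bound of Theorem 7 holds.*

*Proof.* Let $r=\lfloor\log n\rfloor+1$ and $\xi=\frac18\min(1/r,\,1-A^{-1/2})$. Run the guess estimator on the $r$ guesses $z=n,n/2,n/4,\dots$ in turn, allowing $2KQ/\xi$ queries for each.

- If the run would exceed its allowance, stop and output $z/\sqrt A$.
- If it returns a value of at least $z/4$, stop and output that value.
- Otherwise, go on to the next guess.

The total number of queries is as claimed.

Call a run with $z\ge Z$ *faulty* if, when carried to completion, it errs by more than $\xi z$, or if $z\ge AZ$ and it exceeds its allowance. By Markov's inequality and a union bound, a faulty run occurs with probability at most $2\xi r\le1/4$. Suppose none occurs.

We move on from a guess $z\ge Z$ only when $Z<z/4+z/8<z/2$. Thus every guess used satisfies $z\ge Z$, and since $Z\ge1$, the algorithm stops at one of them. If it stops because of the allowance, then $z/A<Z\le z$. Otherwise $Z\ge z/8$, and the relative error is at most $8\xi\le1-A^{-1/2}$. In either case the output is within a factor $\sqrt A$ of $Z$. □

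For $J\subseteq\{1,\dots,d\}$, a *$J$-fiber* is a box obtained by fixing the coordinates in $J$ and leaving the others free. Let $f_J(x)$ be the $J$-fiber through $x$. Our estimators inspect random fibers. This works poorly when a few fibers contain most of what is being counted, but the next fact shows that few points can lie in a crowded fiber in every direction.

**Fact 9** ([LW49]; see also [CGFS86]). *Let $X\subseteq[m]^d$ and $1\le j\le d$, and let $\pi_J$ denote projection to the coordinates in $J$. Then*
$$|X|^{\binom{d-1}{j-1}}\le\prod_{|J|=j}|\pi_J(X)|.$$
*In particular, $|X|^{j/d}\le\max_{|J|=j}|\pi_J(X)|$.*

**Lemma 10.** *Let $v$ be a nonnegative weight function on $[m]^d$ of total weight at most $s$. Let $0\le j\le d$, $0<\eta\le1$ and $F=s^{1-j/d}/\eta$. Call $x$ bad if $v(f_J(x))>F$ for every $J$ of size $j$. Then there are at most $\eta s$ bad points.*

*Proof.* For $j=0$ the only fiber has weight at most $s\le F$. For $j\ge1$ and each $J$, at most $s/F=\eta s^{j/d}$ of the $J$-fibers have weight above $F$. This bounds every projection of the set of bad points. By Fact 9, that set has size at most $\eta^{d/j}s\le\eta s$. □

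Fixing more coordinates makes a useful fiber harder to find but cheaper to inspect. The two costs can always be balanced at the value given by the lower bound.

**Lemma 11.** *For every $s\ge1$ there is $j\in\{0,\dots,d\}$ such that*
$$m^j/s^{j/d}\le Q\qquad\text{and}\qquad s^{(1-j/d)\beta}\le AQ.$$

*Proof.* Put $k=s^{1/d}$, and take the largest $j\le d$ with $(m/k)^j\le Q$. It exists because $j=0$ qualifies. If $j=d$, the second inequality reads $1\le AQ$. Otherwise $(m/k)^{j+1}>Q\ge g_{j+1}^{\,j+1}$, so $k<k_{j+1}$. By (2), $k^{(d-j)\beta}<AQ_{j+1}\le AQ$. □

**Lemma 12.** *For $\alpha=0$, there is a guess estimator that only asks whether boxes have positive mass.*

*Proof.* Let $v$ be the indicator of the support, $s=z$ and $\eta=\xi/2$. Take $j$ from Lemma 11 and $F$ from Lemma 10, and put $D=\binom dj$. Call a fiber *light* if it has at most $F$ support points. Order the sets $J$ of size $j$. A support point $x$ that is not bad is *owned* by the first $J$ for which $f_J(x)$ is light. (This way of avoiding double counting follows Karp and Luby [KL83].)

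A depth-first search that repeatedly halves a box lists its support points at a cost of $O(\log n)$ queries each, plus $O(\log n)$. One *trial* proceeds as follows.

1. Choose $J$ of size $j$, and then a $J$-fiber, uniformly at random. List the support points of the fiber, and fail as soon as more than $F$ are found.
2. Select at most one listed point $x$, each with probability $1/F$. Fail if none is selected.
3. List the other fibers through $x$ with the same cutoff. Succeed if $J$ owns $x$.

Let $W=Dm^jF$, and let $Y$ equal $W$ on success and $0$ otherwise. Each support point that is not bad causes a success with probability exactly $1/W$. By Lemma 10,
$$Z-\eta z\le\mathbf E[Y]\le Z,\qquad \mathbf{Var}[Y]\le W\,\mathbf E[Y]\le Wz.$$
By Chebyshev's inequality, the average of $T=\lceil W/(\eta^3z)\rceil$ independent trials is within $2\eta z$ of $Z$ with probability at least $1-\eta$.

Step 1 has expected cost $O((1+Z/m^j)\log n)$. Step 3 costs $O(F\log n)$, and it is reached with probability at most $Z/(m^jF)$. Since $z\le n$, we have $W\ge z$, and so $T=O(\eta^{-4}m^j/s^{j/d})$. The expected total cost is therefore
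$$O(\eta^{-4}\log n)\left(\frac{m^j}{s^{j/d}}+\frac Zz\,s^{1-j/d}\right)\le O(\eta^{-4}\log n)\,Q\left(1+\frac{AZ}z\right).\qquad\square$$

This proves Theorem 7 for $\alpha=0$. An emptiness query can be simulated by $2^d$ CDF queries, so Theorem 3 applies to emptiness queries as well. Since $\max_j j(d+1-j)=\lfloor(d+1)^2/4\rfloor$, we obtain the following.

**Corollary 13.** *The number of box emptiness queries needed to approximate the size of a hidden subset of $[m]^d$, to within any fixed factor greater than $1$, is*
$$\widetilde\Theta\!\left(m^{\lfloor(d+1)^2/4\rfloor/(d+1)}\right).$$

## 4 Estimating Rényi Entropy

Now let $0<\alpha<1$. Listing $F$ points of a fiber is too expensive, since Lemma 11 allows only about $F^\beta$. We instead list a random subset of the fiber, in such a way that a point of large mass is paid for only once.

**Lemma 14.** *Let $f$ be a box and $\theta>0$. Let $R$ contain each $x\in f$ independently with probability $1-e^{-p[x]/\theta}$. One can generate $R$ element by element, together with the masses of its elements, using $O(\log n)$ CDF queries per element and $O(1)$ further queries.*

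*Proof.* Query $p[f]$. Divide $[0,p[f])$ into consecutive intervals of lengths $p[x]$, for $x\in f$ in lexicographic order. Given a position in this range, we can find its interval and the corresponding point with $O(\log n)$ queries. To do so, repeatedly halve the current box along its first nonconstant coordinate, querying the mass of the first half.

Let $R$ consist of the points whose intervals are hit by a Poisson process of rate $1/\theta$. This set has the required distribution. To generate it, advance by an exponential variable of mean $\theta$, output the point found there, move to the right end of its interval, and repeat until the position passes $p[f]$. Skipping the rest of an interval is valid because the process is memoryless. □

As in the frequency moment algorithm of Indyk and Woodruff [IW05], we group the points by mass and treat each group separately.

**Lemma 15.** *Let $z\ge Z$, $0<\eta\le1/2$ and $0<\mu\le1$, with $\mu^\alpha\ge\eta z/n$. Put*
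$$S=\{x:\mu<p[x]\le2\mu\},\qquad Z_S=\sum_{x\in S}p[x]^\alpha.$$
*With probability at least $1-\eta$, one can estimate $Z_S$ to within $6\eta z$. The expected number of CDF queries is $O(\eta^{-5}\log n)\,Q(1+AZ/z)$.*

*Proof.* Let $v(x)=(p[x]/\mu)^\alpha$ for all $x\in[m]^d$, and let $s=z/\mu^\alpha$. Then $1\le s\le n/\eta$. The total weight is $V=sZ/z\le s$, and $v\ge1$ on $S$. Take $j$ from Lemma 11 and $F$ from Lemma 10, and put
$$D=\binom dj,\qquad\theta=\frac{\mu F}\eta,\qquad b=\frac{F^\beta}\eta,\qquad\rho(x)=1-e^{-p[x]/\theta}.$$
We have $1-e^{-t}\le\min(1,t)\le t^\alpha$ for $t\ge0$, and $1-e^{-t}\ge t/2$ for $0\le t\le1$. Since $2\eta/F\le1$, these inequalities give
$$\rho(x)\le v(x)F^{-\alpha}\ \text{ for all }x,\qquad\frac\eta{2F}\le\rho(x)\le\frac{2\eta}F\ \text{ for }x\in S.\tag{3}$$

*One trial.* For each $J$ of size $j$, let $R_J\subseteq[m]^d$ contain each $x$ with probability $\rho(x)$, all choices being independent. Call $x$ *$J$-isolated* if
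$$(R_J\cap f_J(x))\setminus\{x\}$$
has at most $b$ elements, none of which is in $S$. The *owner* of $x$ is the first $J$, if any, for which $x$ is $J$-isolated. The owner of $x$ is independent of whether $x$ itself belongs to the sets $R_J$.

Choose $J$, and then a $J$-fiber $f$, uniformly at random. At most one point $x\in S\cap f\cap R_J$ can be owned by $J$. If there is one, set
$$Y=Dm^j\,p[x]^\alpha/\rho(x).$$
Otherwise set $Y=0$.

To compute $Y$, list $R_J\cap f$ using Lemma 14, abandoning the list as soon as it has more than $b+1$ elements. Unless the list is completed and contains exactly one point $x\in S$, we have $Y=0$. In the remaining case $x$ is $J$-isolated, and we find its owner by listing $R_{J'}\cap f_{J'}(x)$, with the same cutoff, for each earlier $J'$. Each random set is inspected on at most one fiber, so it can be generated when it is needed.

*Expectation.* By the independence just noted,
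$$\mathbf E[Y]=\sum_{x\in S}p[x]^\alpha\,\mathbf{Pr}[x\text{ has an owner}].$$
Suppose $x$ is not bad, and choose $J$ with $v(f_J(x))\le F$. This fiber has at most $F$ points of $S$. By (3), the probability that $R_J$ contains one of them is at most $2\eta$. Also by (3), the expected size of $R_J\cap f_J(x)$ is at most $F^\beta=\eta b$. Markov's inequality now shows that $x$ is $J$-isolated with probability at least $1-3\eta$.

By Lemma 10, the bad points contribute at most $\eta s(2\mu)^\alpha\le2\eta z$ to $Z_S$. Therefore
$$Z_S-5\eta z\le\mathbf E[Y]\le Z_S.$$

*Variance.* By (3), $Y\le W:=4Dm^j\mu^\alpha F/\eta$, so $\mathbf{Var}[Y]\le Wz$. The average of $T=\lceil W/(\eta^3z)\rceil$ independent trials is thus within $6\eta z$ of $Z_S$ with probability at least $1-\eta$. Since $s\le n/\eta$, we have $W\ge z$, and so $T=O(\eta^{-4}m^jF/s)$.

*Cost.* By (3), the first list in a trial has expected length at most $VF^{-\alpha}/m^j$. The further lists are made with probability at most
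$$\frac{|S|}{m^j}\cdot\frac{2\eta}F\le\frac{2\eta V}{m^jF},$$
and they cost $O(b\log n)$ queries in total. As $\eta b/F=F^{-\alpha}$, one trial has expected cost $O((1+VF^{-\alpha}/m^j)\log n)$. The expected cost of all the trials is
$$O(\eta^{-4}\log n)\left(\frac{m^jF}s+\frac VsF^\beta\right)\le O(\eta^{-5}\log n)\left(\frac{m^j}{s^{j/d}}+\frac Zz\,s^{(1-j/d)\beta}\right).$$
Lemma 11 gives the stated bound. □

*Proof (of Theorem 7, for $0<\alpha<1$).* By Lemma 8 it suffices to give a guess estimator. Apply Lemma 15 to every $\mu\in\{\frac12,\frac14,\dots\}$ with $\mu^\alpha\ge\eta z/n$, and add the results. There are $L\le\alpha^{-1}\log(n/\eta)$ such values of $\mu$. Every point left out has $p[x]^\alpha\le2\eta z/n$, so these points contribute at most $2\eta z$ to $Z$.

The total error is thus at most $(6L+2)\eta z$, except with probability at most $L\eta$. Take $\eta=c_\alpha\xi^2/\log n$ for a sufficiently small constant $c_\alpha>0$. Then $(6L+2)\eta\le\xi$, and the expected cost has the required form. □

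## 5 Lower Bound for Orders Above One

For $\alpha>1$, a single atom of mass about $n^{-(1-1/\alpha)}$ changes the entropy of the uniform distribution by a constant. On a line, one hides the atom by taking its mass from a surrounding block [CKOS15]. On a grid, taking it from a surrounding cube changes the marginals, and any slab that cuts the cube may reveal this.

We take the mass from a superposition of boxes of all aspect ratios instead. The function used below is a truncated tensor-product Haar expansion, familiar from Smolyak's sparse grids [Smo63].

**Theorem 16.** *Fix $d\ge2$, $\alpha>1$ and $\Delta>0$. Estimating $H_\alpha(p)$ to within $\pm\Delta$ requires $\Omega(n^{1-1/\alpha}/\log^{2d-2}n)$ SAMP+CDF queries.*

*Proof.* By restricting to a sub-grid we may assume $m=2^L$, and we write elements of $[m]$ with $L$ bits. For $t\in[m]$ and $0\le l\le L$, let $u_{t,l}$ be the uniform distribution on the interval of numbers whose $l$ leading bits agree with those of $t$. Put $h_{t,0}=u_{t,0}$, and $h_{t,l}=u_{t,l}-u_{t,l-1}$ for $l\ge1$. Writing $\delta_t$ for the point mass at $t$, we have
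$$\sum_{l=0}^Lh_{t,l}=\delta_t,\qquad\|h_{t,l}\|_1=1,\qquad\|h_{t,l}\|_\infty\le2^l/m.$$
For $l\ge1$, the values of $h_{t,l}$ sum to zero.

Let $\ell$ be the largest integer with
$$(\ell+1)^{d-1}2^{\ell+1}<(n/4^\Delta)^{1-1/\alpha}.$$
We may assume that $n$ is large enough for $\ell\ge d$. Put $B=(\ell+1)^{d-1}$ and $w=1/(B2^{\ell+1})$. For $a\in[m]^d$, define
$$\phi_a(y)=\sum_{l_1+\dots+l_d\le\ell}\ \prod_{i=1}^dh_{a_i,l_i}(y_i),$$
where each $l_i$ ranges over $\{0,\dots,L\}$. At most $B$ index vectors have any given sum not exceeding $\ell$, and only the zero vector contributes to the total of $\phi_a$. Hence
$$\sum_y\phi_a(y)=1,\qquad\|\phi_a\|_1\le B(\ell+1),\qquad\|\phi_a\|_\infty\le\frac{B2^{\ell+1}}n=\frac1{wn}.$$

Let $p_*$ be uniform on $[m]^d$, and let $p_a=p_*+w(\delta_a-\phi_a)$. The last display shows that $p_a$ is a probability distribution with $p_a[a]\ge w$. Consequently
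$$H_\alpha(p_a)\le\frac\alpha{\alpha-1}\log\frac1w<\log n-2\Delta=H_\alpha(p_*)-2\Delta.$$
The total variation distance between $p_a$ and $p_*$ is at most
$$\tfrac w2\bigl(1+B(\ell+1)\bigr)\le(\ell+1)2^{-\ell}\le B2^{-\ell}.$$

Now fix $x$ and choose $a$ uniformly at random. The difference between the two CDFs at $x$ is
$$w\sum_{l_1+\dots+l_d>\ell}\ \prod_{i=1}^d\ \sum_{y\le x_i}h_{a_i,l_i}(y).$$
Let $c_i$ be the number of leading bits shared by $a_i$ and $x_i$. If $l_i>c_i+1$, then $x_i$ lies outside the interval supporting $h_{a_i,l_i}$, and the $i$th factor vanishes. The difference can therefore be nonzero only if $\sum_ic_i\ge\ell+1-d$.

In that case, some nonnegative integer vector $c'$ with sum exactly $\ell+1-d$ satisfies $c_i\ge c'_i$ for all $i$. There are at most $B$ vectors with this sum, and each satisfies these inequalities with probability at most $2^{-(\ell+1-d)}$. So Lemma 4 applies with $\lambda=B2^{d-1-\ell}$. Since $B=\Theta(\log^{d-1}n)$ and $2^\ell=\Theta(n^{1-1/\alpha}/B)$, the theorem follows. □

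## 6 Concluding Remarks

The parameter $j$ has matching roles in the two halves of the first main theorem. In the hard instance, no marginal on $j-1$ coordinates reveals the dense block, and a random fiber on $j$ coordinates meets it with probability only $O(1/Q)$. Lemma 11 says that the transitions from $j-1$ fixed coordinates to $j$ are also where the algorithm is most expensive.

Our bounds are not tight in three respects. When $\alpha<1$ and $\Delta$ is polynomially small, Theorems 3 and 7 differ by a power of $1/\Delta$. The implied constants grow rapidly with $d$, so the results do not address dimensions comparable to $\log n$. Finally, Theorem 16 leaves open whether joint CDF queries save a power of $\log n$ when $\alpha>1$.
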